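# Permanent Plateaus in Wide Neural Networks: A Critical Learning Rate and a Sign Criterion for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer tanh-like network with small initialization first learns the least-squares linear fit, and its loss then rests on a secondary plateau. We determine whether this plateau ends under stochastic gradient descent (SGD) with random reshuffling. The answer depends on the width $m$, the learning rate $\eta$, and the sign of one cubic statistic of the data. If the sign is negative and $\log m/m\lesssim\eta\le\eta_0$, then with high probability the plateau never ends, and all surviving neurons merge up to sign. If the sign is positive, SGD with a fixed small learning rate escapes in time $O(m/\log m)$. For almost every data set with normalized inputs, full-batch gradient descent escapes whatever the sign, and so does SGD with $\eta\le c_0\log m/m$. For Gaussian labels each sign has probability one half. Thus, on half of these problems, minibatch noise turns a finite plateau into a permanent one, at a critical learning rate of order $\log m/m$.

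## 1 Introduction

Loss curves of neural networks often alternate between plateaus and descents [3]. Their analysis usually replaces the training algorithm by gradient flow. This is thought to be harmless at small learning rates, and any remaining gradient noise is expected to help the network leave a plateau [4].

Small initialization, under which neurons condense onto a few directions [2], is a natural setting in which to test this expectation. Chen, Luo and Wang [1] identified three stages of gradient flow for two-layer tanh-like networks: an initial plateau, an initial descent to the best linear model, and a much longer secondary plateau. They argued, by heuristics and experiments, that the secondary plateau ends when the nonlinearity breaks the balance between the two layers.

This mechanism is slow, since every neuron on the plateau has squared norm $O(\log m/m)$. Minibatch noise, on the other hand, is known to restore a balance between layers [12], and it does so at a rate independent of the width. One may therefore ask whether a wide network trained by SGD leaves the secondary plateau at all.

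We answer this question for the discrete algorithm, from random initialization and over an infinite time horizon. SGD has an additional rebalancing stage, which confines the neurons to a line. The sign of the nonlinearity along that line then decides the outcome.

## 2 Main Results and Related Works

### 2.1 Main results

We train $f(x)=\sum_{k=1}^m a_k\sigma(w_k\cdot x)$ with the square loss $R$ on $n$ samples. All parameters are initialized independently from $N(0,m^{-2\alpha})$. Here $\alpha>\frac12$ is the regime of [1], and $\alpha=\frac12$ is the Xavier scale. Time means the number of updates multiplied by $\eta$.

Let $\beta_*$ be the least-squares coefficient, $r_i=y_i-\beta_*\cdot x_i$ its residuals, and $R_{\rm lin}$ its loss. Define
$$P(w)=\frac{\sigma'''(0)}{6n}\sum_{i=1}^n r_i\,(w\cdot x_i)^3 .$$
For $\sigma=\tanh$, the inequality $P(\beta_*)<0$ says that the residuals correlate positively with the cubes of the fitted values. We say that training *escapes* if the loss falls below $R_{\rm lin}-c_*$, where $c_*>0$ is independent of $m$ and $\eta$.

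- **Permanent plateau stage.**

  **Theorem 1** (Informal statement of Theorem 4). *Let $\alpha\ge\frac12$, $P(\beta_*)<0$ and $C_0\log m/m\le\eta\le\eta_0$. With high probability, SGD satisfies $R\ge R_{\rm lin}-C\eta$ at all times and $R>R_{\rm lin}$ at all large times. All neurons that do not vanish become equal up to sign.*

- **Departure from the plateau.**

  **Theorem 2** (Informal statement of Theorems 5 and 6). *Let $\alpha>\frac12$. With high probability, training escapes in time $O(m/\log m)$ in each of the following cases.*

  *(i) The ascent condition (E) of Section 7 holds, and we use full-batch gradient descent with $\eta\le\eta_0$ or SGD with $\eta\le c_0\log m/m$.*

  *(ii) $P(\beta_*)>0$, and we use SGD with $m^{-\vartheta}\le\eta\le\eta_0$ for a fixed $\vartheta<1$.*

- **Prevalence of the two cases.**

  **Theorem 3** (Informal statement of Theorem 7). *For almost every data set of $n\ge3d$ inputs on the unit sphere of $\mathbb R^d$, $d\ge2$, condition (E) holds and $P(\beta_*)\ne0$. For Gaussian labels, each sign has probability $\frac12$.*

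For such data and $\alpha>\frac12$, the secondary plateau has the following phase diagram.

| Algorithm | $P(\beta_*)<0$ | $P(\beta_*)>0$ |
|---|---|---|
| Full batch, $\eta\le\eta_0$ | ends | ends |
| SGD, $\eta\le c_0\log m/m$ | ends | ends |
| SGD, $C_0\log m/m\le\eta\le\eta_0$ | **permanent** | ends if $\eta\ge m^{-\vartheta}$ |

Consider the first column at a fixed small $\eta$. A wide network with $m/\log m\le c_0/\eta$ beats linear regression, while one with $m/\log m\ge C_0/\eta$ stays at its level forever. No fixed learning rate is small enough for gradient flow to describe SGD at all widths.

### 2.2 Related works

- **Attraction caused by noise.** This is the closest line of work. Sato, Tsutsui and Fujiwara [5] found that noise-induced synchronization strengthens plateaus in a two-neuron model. Chen, Kunin, Yamamura and Ganguli [6] gave conditions under which a diffusion model of SGD is locally attracted to sets of vanishing or identical neurons. Like them, we use supermartingales. Ziyin et al. [7, 8] studied convergence to maxima and saddles through examples and Lyapunov exponents, and Zhao et al. [9] exhibited a discrepancy between SGD and gradient flow caused by ReLU gates. These attraction results are local or concern special models. We treat general data from random initialization, with estimates uniform in the width, and prove matching escape results.

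- **Implicit regularization.** The second-order drift of random reshuffling was derived by Smith et al. [10]; see also [11]. Noise-induced balance and rank reduction in linear networks appear in [12, 14], and projection onto a manifold of minimizers is the method of [13]. Section 5 adapts these ideas. They leave $m-1$ neutral directions, whose nonlinear dynamics is the subject of Sections 6 and 7.

- **Escape by a single neuron.** Successive activation of neurons from small initialization is described in [15]. Blow-up under homogeneous potentials, and the monotone ratio in Lemma 6, appear in [16, 17]. Zhou, Barbier and Goldt [18] attribute logarithmic factors in specialization times to extremes of the initialization. Our escape proofs use this picture. They also control the feedback of the other neurons and the noise as $m\to\infty$.

Section 3 derives the dynamics of one epoch. Sections 4–6 follow the successive stages, and Section 7 proves the escape results. The appendices treat the initialization and generic data.

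## 3 Preliminaries

### 3.1 Notation

We write $\langle\cdot\rangle$ for the sample average and $|\cdot|$ for the Euclidean norm. The norm $\|\cdot\|$ is the Frobenius norm for matrices with $m$ rows and the operator norm otherwise. Put $\lambda=\log m/m$.

Constants $c,C>0$ may depend on the data, the batches, $\sigma$, $\alpha$ and a bound $\Lambda$ on the norm of the parameters. They never depend on $m$, $\eta$ or time. The symbol $o(1)$ refers to $m\to\infty$.

The index $t$ counts epochs, and a superscript $+$ denotes the next epoch. In one-step estimates, $\mathbb E$ is conditional on the past.

### 3.2 Problem formulation

The loss is $R=\frac12\langle(f(x)-y)^2\rangle$. The sample is divided once into $N$ batches of equal size, with averages $\langle\cdot\rangle_j$. Each epoch visits the batches in a fresh uniformly random order and takes a gradient step of size $\eta$ on each batch loss. Thus $N=n$ is single-sample random reshuffling and $N=1$ is full-batch gradient descent.

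An epoch takes time $h=N\eta$. Set $\nu=h$ if $N\ge2$ and $\nu=0$ if $N=1$.

**Assumption 1** (Tanh-like activation). $\sigma$ is smooth and odd, $\sigma'(0)=1$, and $\sigma'''(0)\ne0$.

**Assumption 2** (Nontrivial linear fit). $H=\langle xx^\top\rangle$ is positive definite and $\beta_*=H^{-1}\langle yx\rangle\neq0$.

**Assumption 3** (Nondegenerate noise). Let $\rho_j=\langle rx\rangle_j$. If $N\ge2$, then $\Sigma=\frac1{2N^2}\sum_j\rho_j\rho_j^\top$ is positive definite.

These assumptions are in force throughout. For $N=n$, the last one says that the inputs with nonzero residual span $\mathbb R^d$. Note that $\sum_j\rho_j=0$.

Let $\theta_k=(a_k,w_k)$ be the rows of $\Theta$, and let $\Gamma=\Theta^\top\Theta$. The quantities
$$\beta=\sum_k a_kw_k,\qquad K=\sum_k(a_k^2I+w_kw_k^\top),\qquad q=\sum_k(|w_k|^2-a_k^2)$$
are linear functions of $\Gamma$. We also use
$$g=H(\beta_*-\beta),\qquad |g|_*^2=g^\top H^{-1}g,\qquad \mu_k=|\theta_k|^2,\qquad\mu=\max_k\mu_k,\qquad Q=\sum_k\mu_k^2,$$
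$$\Phi(a,w)=aP(w),\qquad M(v)=\begin{pmatrix}0&v^\top\\ v&0\end{pmatrix},\qquad D=\begin{pmatrix}\operatorname{tr}\Sigma&0\\0&\Sigma\end{pmatrix},\qquad J=\begin{pmatrix}-1&0\\0&I\end{pmatrix}.$$

**Lemma 1** (Epoch map). *Suppose $\|\Theta\|\le\Lambda$ and $h$ is small. One epoch applies the same smooth odd map to all neurons:*
$$\theta^+=A\theta+h\mathcal N(\theta),\qquad \mathcal N=\nabla\Phi+\mathcal N_3+\mathcal N_5. \tag{1}$$
*Here $\mathcal N_3$ is a homogeneous cubic with coefficients $O(\nu+|g|+Q)$, and $\|\nabla\mathcal N_5(\theta)\|\le C|\theta|^4$ on bounded sets. Moreover,*
$$A=I+hM(\tilde g)+h^2(\Omega-D)+O\big(h\nu(h+|g|+Q)\big),\qquad\tilde g=g+O(\nu+Q). \tag{2}$$
*The matrix $\Omega$ is bounded, antisymmetric and supported on the $w$-block. It depends only on the order used in this epoch, and $\mathbb E\Omega=0$. For $N=1$ we have $\Omega=D=0$.*

*Proof.* During the epoch each neuron changes by a relative amount $O(h)$. Since $f(x_i)=\beta\cdot x_i+O(Q)$, the residuals used in every step are
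$$\tilde r_i=r_i+(\beta_*-\beta)\cdot x_i+O(\nu+Q),$$
with $\beta$ taken at the start of the epoch. Regard these numbers as given, and number the batches in the order of the visit. Step $j$ is the odd map
$$\theta\mapsto\theta+\eta M(g_j)\theta+\eta\,\tfrac{\sigma'''(0)}6\nabla_\theta\langle\tilde r\,a(w\cdot x)^3\rangle_j+\eta\,O(|\theta|^5),\qquad g_j=\langle\tilde rx\rangle_j .$$
The cubic part of the composition is the sum of the cubic parts, up to coefficients $O(h\nu)$. This gives (1).

The linear part is
$$I+\eta\sum_jM(g_j)+\eta^2\sum_{i<j}M(g_j)M(g_i)+O(h^2\nu),$$
and $g_j=\rho_j+O(\nu+|g|+Q)$. We have $M(\rho)M(\rho')=\operatorname{diag}(\rho\cdot\rho',\rho\rho'^\top)$ and $\sum_j\rho_j=0$. Hence the symmetric part of $N^{-2}\sum_{i<j}M(\rho_j)M(\rho_i)$ is $-D$. Its antisymmetric part $\Omega$ changes sign when the order is reversed. ∎

In particular, $\|A-I\|\le Ch(\nu+|g|+Q)$ and $\Gamma^+=A\Gamma A^\top+O(hQ)$.

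**Lemma 2** (Macroscopic estimates). *Under the same hypotheses,*
$$R=R_{\rm lin}-\sum_k\Phi(\theta_k)+O(\mu Q)+\tilde R,\qquad0\le\tilde R\le C(|g|+Q)^2, \tag{3}$$
$$|q^+-q|\le C(h^2|g|^2+h\nu)\|\Theta\|^2+ChQ. \tag{4}$$
*If also $|\beta|\ge c$, then*
$$|g^+|_*\le(1-ch)|g|_*+Ch(\nu+Q). \tag{5}$$

*Proof.* For (3), use $\langle rx\rangle=0$ to write $R=R_{\rm lin}-\langle rf\rangle+\frac12\langle(f-\beta_*\cdot x)^2\rangle$, and expand $\sigma$. For (4), note that $q=\operatorname{tr}(J\Gamma)$ and that $JM(v)$ is antisymmetric.

Finally, $g^+=(I-hHK)g+O(h^2|g|^2+h\nu+hQ)$. The matrix $HK$ is self-adjoint for $|\cdot|_*$, and $K\succeq\sum_ka_k^2I\succeq|\beta|^2\Lambda^{-2}I$. This gives (5). ∎

### 3.3 Competition between noise and nonlinearity: an intuitive discussion

On the secondary plateau, the averaged equation of a neuron will turn out to be
$$\dot\theta=-hL\theta+\nabla\Phi(\theta),$$
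where $L\succeq0$ has a one-dimensional kernel. The second term acts at rate at most $C\lambda$. If $h\ll\lambda$, the largest neuron is free to leave the balanced state, turn toward a direction where $P>0$, and grow.

If $h\gg\lambda$, all neurons are held on the kernel, so $\theta_k\approx u_kz_*$ for a fixed vector $z_*$. Fitting the linear model forces $\sum_ku_k^2=1$, and what remains is
$$\dot u_k=\gamma\,u_k\Big(u_k^2-\sum_lu_l^4\Big),\qquad\operatorname{sign}\gamma=\operatorname{sign}P(\beta_*).$$
For $\gamma<0$ the amplitudes equalize. For $\gamma>0$ the largest one takes over.

At fixed $\eta$, the errors of averaging are far larger than this drift, whose relative size is $1/m$. We overcome this by using that the errors, too, act on all neurons through one common odd map.

## 4 Initial Plateau and Descent Stages

We first establish the two initial stages of [1] for the discrete algorithm, with control of every neuron. Let $z_{\rm d}=|\beta_*|^{1/2}(1,\beta_*/|\beta_*|)$.

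**Proposition 1** (Arrival at the plateau). *Let $\alpha\ge\frac12$ and let $\eta$ be small. With probability $1-o(1)$ there is a stopping time $T_{\rm d}\le Ch^{-1}\log m$ with the following properties.*

*(i) For $t\le T_{\rm d}$ we have $\|\Theta\|\le C$, $\mu\le C\lambda$ and $Q\le C/m$. Also $|g(T_{\rm d})|\le C(\nu+1/m)$.*

*(ii) If $\alpha>\frac12$, then at $T_{\rm d}$, uniformly in $k$,*
$$\theta_k=\pm m^{-1/2}\big(\xi_kz+O(m^{-c})\big). \tag{6}$$
*Here the $\xi_k$ are absolute values of independent standard normal variables, and $z=z_{\rm d}+O(\sqrt h)+o(1)$.*

*Proof.* We work on the event of Lemma 7(i) in Appendix A. Write $A_{t:s}=A_{t-1}\cdots A_s$, $B_t=A_{t:0}$, $g_0=H\beta_*$ and $\omega=|g_0|$.

*Step 1: the initial plateau, for $\alpha>\frac12$.* Fix a small $\varepsilon$, assume $h\le\varepsilon$, and let $T_{\rm p}$ be the first epoch with $\|\Theta\|^2\ge\varepsilon$. Before $T_{\rm p}$ we have $A_t=I+hM(g_0)+O(\varepsilon h)$. The vector $e_+=(1,g_0/\omega)/\sqrt2$ is an eigenvector of $M(g_0)$ with eigenvalue $\omega$, and the other eigenvalues are nonpositive.

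Consider the cone of vectors $p(e_++\zeta)$ with $p>0$, $\zeta\perp e_+$ and $|\zeta|\le1$. Each $A_t$ preserves this cone and multiplies $p$ by at least $1+h\omega/2$. It acts on the slope $\zeta$ as a $(1-h\omega/2)$-contraction that moves $0$ by $O(\varepsilon h)$. Thus the slope $\zeta_t$ of $B_te_+$ is $O(\varepsilon)$.

For every unit vector $v$, both vectors $e_++\zeta_s\pm v/3$ lie in the cone, and so do their images. Hence $|A_{t:s}v|\le C|A_{t:s}(e_++\zeta_s)|$. We obtain
$$\|A_{t:s}\|\le C\frac{\|B_t\|}{\|B_s\|},\qquad\|B_t\|\ge c\,\exp\big(\tfrac{\omega h(t-s)}2\big)\|B_s\|, \tag{7}$$
$$B_t=(e_++\zeta_t)\,e_+^\top B_t+O\big(\exp(-\tfrac{\omega ht}2)\|B_t\|\big). \tag{8}$$

By Duhamel's formula, (7) and induction,
$$|\theta_k(t)-B_t\theta_k(0)|\le C\|B_t\|^3|\theta_k(0)|^3$$
as long as $\|B_t\|^2\mu(0)$ is small. This gives $\|\Theta(t)\|\asymp m^{1/2-\alpha}\|B_t\|$. Therefore $\|B_t\|^2\mu(0)\le C\lambda$ up to $T_{\rm p}$, which closes the induction. It also follows that $hT_{\rm p}\asymp\log m$.

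By (8), $\Gamma(T_{\rm p})=\varepsilon(e_+e_+^\top+O(\varepsilon))$. Consequently $|g(T_{\rm p})|_*^2\le|g_0|_*^2-\omega\varepsilon/2$.

*Step 2: the descent.* For $\alpha=\frac12$, put $T_{\rm p}=0$. On bounded time intervals after $T_{\rm p}$, Lemma 1 shows that $\Gamma$ follows
$$\dot\Gamma=M(g)\Gamma+\Gamma M(g)$$
with error $O(h)+o(1)$. This equation conserves $q$ and satisfies $\frac{d}{dt}|g|_*^2=-2g^\top Kg$.

We have $|g|_*\le|g_0|_*-c$ initially if $\alpha>\frac12$. If $\alpha=\frac12$, it holds after unit time, because $\Gamma(0)=I+o(1)$. From then on $|\beta|\ge c$. With $s^2=\sum_ka_k^2$, the inequality $|\beta|^2\le s^2(s^2+q)$ gives $K\succeq cI$. So along the differential equation $g$ decays exponentially, and $\operatorname{tr}\Gamma\le\Lambda^2/9$ for some constant $\Lambda$.

For any fixed $\varepsilon'>0$, the algorithm therefore reaches $|g|\le\varepsilon'$ and $\|\Theta\|\le\Lambda/2$ in bounded time, each neuron growing by a bounded factor. Let $T_{\rm d}$ be the first epoch from then on with $|g|_*\le C_1(\nu+1/m)$, where $C_1$ is large. Until $T_{\rm d}$, (5) gives geometric decay of $|g|_*$. Over this last period $\sum\|A_t-I\|\le C\varepsilon'$ and $\sum h\mu=o(1)$. For small $\varepsilon'$, no neuron doubles in norm, which justifies the use of (5) and proves (i).

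*Step 3: proof of (ii).* The preceding steps give $\theta_k(T_{\rm d})=B_{T_{\rm d}}\theta_k(0)+O(\lambda^{3/2}\log m)$.

Let $A_t^0$ and $B_t^0$ be the matrices obtained when $\Theta=0$. They depend only on the batch orders, and $\|A_t-A^0_t\|\le Ch\|\Theta\|^2$. For $t'=\lfloor c'h^{-1}\log m\rfloor$ with $c'$ small, we get $\|B_{t'}-B^0_{t'}\|\le m^{-c}$.

Put $\ell=(B^0_{t'})^\top e_+$ and $\xi_k=m^\alpha|\ell\cdot\theta_k(0)|/|\ell|$. These variables have the stated law, since $\ell$ is independent of the initialization. Applying (8) at $t'$, and (7) and Step 2 afterwards, gives (6).

Thus $\Gamma(T_{\rm d})=zz^\top+o(1)$. Summing (4) gives $q(T_{\rm d})=O(h\log(1/h))+o(1)$, while $\beta=\beta_*+O(h)+o(1)$. These relations determine $z$ as claimed, up to a sign that we absorb in (6). ∎

Replacing $\theta_k$ by $-\theta_k$ preserves the network and commutes with training. We therefore drop the signs in (6) and relabel so that $\xi_1\ge\xi_2\ge\cdots$.

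## 5 Rebalancing Stage

Let $N\ge2$ and $h\ge\lambda$. After $T_{\rm d}$, and as long as
$$\|\Theta\|\le\Lambda,\qquad Q\le h, \tag{9}$$
inequality (5) keeps $|g|\le Ch$. We remove this fast variable by passing to the *corrected neurons*
$$\hat\theta_k=(I+M(b))\theta_k,\qquad b=K^{-1}(\beta_*-\beta)=O(h).$$
They satisfy $\hat\beta=\beta_*+O(h^2)$. The correction changes $\|\Theta\|$, $\mu$ and $Q$ by factors $1+O(h)$. Define
$$s_*^4=\frac{\beta_*^\top\Sigma\beta_*}{\operatorname{tr}\Sigma},\qquad z_*=\Big(s_*,\frac{\beta_*}{s_*}\Big),\qquad\Gamma_*=z_*z_*^\top,\qquad e=\frac{z_*}{|z_*|},\qquad\gamma=4|z_*|^2\Phi(e).$$
Since $\Phi(z_*)=P(\beta_*)/s_*^2$, the number $\gamma$ has the sign of $P(\beta_*)$.

**Proposition 2** (Rebalancing). *Let $\varepsilon,\delta>0$. If $C_0$ is large, $\eta_0$ is small and $C_0\lambda\le\eta\le\eta_0$, then with probability at least $1-\delta-o(1)$ there is a stopping time $T_{\rm b}\le T_{\rm d}+C(\varepsilon)h^{-2}$ at which $\|\hat\Gamma-\Gamma_*\|\le\varepsilon$ and $\hat\mu\le\varepsilon h$. Condition (9) holds up to $T_{\rm b}$.*

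For square matrices, put $(X,Y)_\Gamma=\operatorname{tr}(X\Gamma Y^\top)=\sum_kX\theta_k\cdot Y\theta_k$. Then $(M(v),M(v'))_\Gamma=v^\top Kv'$. Moreover, $(M(v),X)_\Gamma$ is the derivative of $v\cdot\beta$ along $\dot\theta_k=X\theta_k$.

Let $\Pi_\Gamma X=X-M(v_X)$, where $v_X$ is chosen to make this matrix orthogonal to every $M(v)$. Equivalently, $Kv_X$ is the derivative of $\beta$ along $X$. The projection $\Pi_\Gamma$ depends smoothly on $\Gamma$ wherever $K\succ0$.

**Lemma 3** (Dynamics on the plateau). *Under (9), the corrected neurons are moved by a common odd map*
$$\hat\theta^+=\hat\theta+h^2\big(\Pi_{\hat\Gamma}(\Omega-D)+E\big)\hat\theta+h\mathcal N(\hat\theta),\qquad\|E\|\le C(h+Q/h). \tag{10}$$
*Here $\mathcal N$ has the form in (1), and $\mathcal N_3$ has coefficients $O(h)$.*

*Proof.* Both $A-I$ and $\Gamma^+-\Gamma$ are $O(h^2)$. Hence
$$b^+-b=-K^{-1}(\beta^+-\beta)+O(h^3)=-v_{A-I}+O(h^3+hQ).$$
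The new linear part is therefore
$$(I+M(b^+))A(I+M(b))^{-1}=I+\Pi_\Gamma(A-I)+O(h^3+hQ).$$
Now use (2), $\Pi_\Gamma M(\tilde g)=0$ and $\hat\Gamma=\Gamma+O(h)$. The change of variables alters the cubic coefficients by $O(h)$. ∎

In the rest of this section, in Section 6 and in Section 7.3, we use corrected neurons and omit the hats.

**Lemma 4** (Noise equilibrium). *Among the matrices $\Gamma\succeq0$ with $\beta=\beta_*$, the quantity $(\Pi_\Gamma D,\Pi_\Gamma D)_\Gamma$ vanishes only at $\Gamma_*$. The symmetric matrix $L=\Pi_{\Gamma_*}D$ is positive semidefinite, with kernel $\mathbb Re$.*

*Proof.* Write $\Pi_\Gamma D=D-M(v)$. The quantity vanishes exactly when every $(a,w)$ in the range of $\Gamma$ satisfies $\Sigma w=av$ and $a\operatorname{tr}\Sigma=v\cdot w$. The first equation forces $\Gamma=zz^\top$ with $z=(s,\beta_*/s)$. The second then gives $s^4=s_*^4$.

Conversely, for $v=\Sigma\beta_*/s_*^2$, the matrix $D-M(v)$ annihilates $z_*$, so it equals $L$. Its quadratic form is $(w-a\beta_*/s_*^2)^\top\Sigma\,(w-a\beta_*/s_*^2)$. ∎

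*Proof of Proposition 2.* Let $S=\frac12\operatorname{tr}(D\Gamma)$, which is comparable to $\|\Theta\|^2$. By Proposition 1, $S(T_{\rm d})\le S_0$ for a constant $S_0$. Choose $\Lambda$ so that $S\le S_0+1$ implies $\|\Theta\|\le\Lambda/2$. By (10),
$$S^+-S=-h^2(\Pi_\Gamma D,\Pi_\Gamma D)_\Gamma+h^2(D,\Pi_\Gamma\Omega)_\Gamma+O(h^3+hQ).$$
Stop when $S>S_0+1$ or $\|\Gamma-\Gamma_*\|\le\varepsilon$. Before then, Lemma 4 and compactness bound the first term by $-c_\varepsilon h^2$, provided $h$ is small.

Take $T=2(S_0+2)/c_\varepsilon$. During $Th^{-2}$ epochs, (10) gives $\mu\le C\exp(CT)\lambda$, which is an arbitrarily small multiple of $h$ when $C_0$ is large. So (9) persists, and the error term is at most $c_\varepsilon h^2/2$.

The middle terms sum to a martingale of variance at most $CTh^2$. By Doob's inequality, it stays below $1$ with probability $1-O(Th^2)$. On this event $S\le S_0+1$ throughout. Since $S$ cannot become negative, the second stopping condition occurs. ∎

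Near $\Gamma_*$, equation (10) reads
$$\theta^+=\theta+h^2(-L+\Xi+E)\theta+h\mathcal N(\theta),\qquad\|E\|\le C\big(h+Q/h+\|\Gamma-\Gamma_*\|\big), \tag{11}$$
where $\Xi=\Pi_{\Gamma_*}\Omega$ is bounded and has mean zero. The next lemma holds for every sequence of batch orders, which is what allows an infinite time horizon.

**Lemma 5** (Confinement). *Let $h\le\varepsilon$ with $\varepsilon$ small, and suppose $\|\Gamma-\Gamma_*\|\le\varepsilon$ at some epoch. Then $\|\Gamma-\Gamma_*\|\le C\varepsilon$ for as long as $Q\le\varepsilon h$ and $\Gamma$ stays within $\varepsilon$ of a positive semidefinite matrix of rank one.*

*Proof.* The hypotheses and $\beta=\beta_*+O(h^2)$ give $\Gamma=zz^\top+O(\varepsilon)$ with $z=(s,\beta_*/s)$, $s>0$. So $q=|\beta_*|^2s^{-2}-s^2+O(\varepsilon)$. Since $JM(v)$ and $J\Omega$ are antisymmetric, (10) yields
$$q^+-q=-2h^2\operatorname{tr}(JD\Gamma)+O(\varepsilon h^2)=2h^2\operatorname{tr}\Sigma\,\big(s^2-s_*^4s^{-2}\big)+O(\varepsilon h^2).$$
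The leading term of $q$ is strictly decreasing in $s$. The drift is strictly increasing in $s$ and vanishes at $s_*$. Hence, with $q_*=\operatorname{tr}(J\Gamma_*)$,
$$q^+-q_*=(1-c_th^2)(q-q_*)+O(\varepsilon h^2),\qquad c\le c_t\le C.$$
By induction $|q-q_*|\le C\varepsilon$, and therefore $|s-s_*|\le C\varepsilon$. ∎

## 6 Permanent Plateau Stage

**Theorem 4** (Permanent plateau). *Let $\alpha\ge\frac12$, $N\ge2$ and $P(\beta_*)<0$. For each $\delta\in(0,1)$ there are $C_0,\eta_0>0$ such that, for large $m$ and $C_0\log m/m\le\eta\le\eta_0$, the following hold with probability at least $1-\delta$.*

*(i) $R(t)\ge R_{\rm lin}-C\eta$ for all $t\ge0$, and $|R(t)-R_{\rm lin}|\le C\eta$ for all $t\ge T_{\rm d}$.*

*(ii) $R(t)>R_{\rm lin}$ for all sufficiently large $t$.*

*(iii) There are $j_k\in\{-1,0,1\}$ and vectors $\bar\theta(t)$ such that $\theta_k(t)-j_k\bar\theta(t)\to0$ as $t\to\infty$, for every $k$.*

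**Remark 1.** By (iii), the amplitude distributions of the two layers, studied in [1], asymptotically have one nonzero atom each. The network condenses to a single effective neuron.

To prove the theorem, we separate the amplitudes from the transverse components. Set
$$u=\frac{\Theta e}{|\Theta e|},\qquad z=\Theta^\top u,\qquad V=(I-uu^\top)\Theta .$$
Then $\theta_k=u_kz+v_k$, where the $v_k$ are the rows of $V$. Also $Ve=0$, $\Gamma=zz^\top+V^\top V$, and $z=z_*+O(\|\Gamma-\Gamma_*\|)$. Define
$$U=\sum_ku_k^4,\qquad\psi_k=u_k(u_k^2-U),\qquad\Delta=|\psi|+h\|V\|,\qquad F=U+\kappa h\|V\|^2 .$$
Note that $\psi\perp u$. We choose $\kappa$ small, then $\varepsilon$ small, then $h$ small, and work in the region
$$\|\Gamma-\Gamma_*\|\le\varepsilon^2,\qquad\mu\le\varepsilon h,\qquad F\le\varepsilon^3h. \tag{12}$$
There $u_k^2+|v_k|^2\le C\mu$, so $Q\le C(U+\mu\|V\|^2)\le C\varepsilon^3h$. Thus (11) holds with $\|E\|\le C\varepsilon^2$.

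**Proposition 3** (Equalization of amplitudes). *In the region (12), $\mathbb EF^+\le F-ch\Delta^2$.*

*Proof.* Let $\varphi(\tau)=\mathcal N(\sqrt\tau z)/\sqrt\tau$, with $\varphi(0)=0$. Oddness gives $\mathcal N(u_kz)=u_k\varphi(u_k^2)$. For $\tau\le C\mu$, the bounds on $\mathcal N_3$ and $\mathcal N_5$ give $\varphi'(\tau)=\nabla\Phi(z_*)+O(\varepsilon)$. Comparing $\varphi(u_k^2)$ with $\varphi(U)$, we find
$$\mathcal N(\theta_k)=u_k\varphi(U)+\psi_k\nabla\Phi(z_*)+O\big(\varepsilon|\psi_k|+\mu|v_k|\big).$$
Substitute this in (11), and collect the terms that are $u_k$ times a common vector. The result is $\Theta^+=u\tilde z^\top+V+X$, where $\tilde z=z+O(h^2)$ and
$$X=h^2V(-L+\Xi)^\top+h\,\psi\,\nabla\Phi(z_*)^\top+O(\varepsilon h\Delta),\qquad\|X\|\le Ch\Delta. \tag{13}$$
Every error in (13) is proportional to $\Delta$, however small $\Delta$ is.

We first estimate $U^+$. We have $u^+=(u+u')/\sqrt{1+|u'|^2}$, where, using $Le=0$,
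$$u'=\frac{(I-uu^\top)Xe}{\tilde z\cdot e+u^\top Xe}=h\gamma\psi+\frac{h^2}{|z_*|}V\Xi^\top e+O(\varepsilon h\Delta).$$
Since $u'\perp u$, we get $U^+\le\sum_k(u_k+u_k')^4\le U+4\psi\cdot u'+C|u'|^2$. Hence
$$\mathbb EU^+\le U-4|\gamma|h|\psi|^2+C\varepsilon h\Delta^2. \tag{14}$$

Next we estimate $V^+$. Put $z'=\tilde z/(\tilde z\cdot e)=e+O(\varepsilon)$. Since $u^+$ is parallel to $\Theta^+e$ and orthogonal projection minimizes distance,
$$\|V^+\|\le\|\Theta^+-(\Theta^+e)z'^\top\|=\|V+X(I-ez'^\top)\| .$$
Expand the square, using $Ve=0$, (13) and the positivity of $L$ on $e^\perp$. After Young's inequality,
$$h\,\mathbb E\|V^+\|^2\le h\|V\|^2-ch\,(h\|V\|)^2+C_1h|\psi|^2+C\varepsilon h\Delta^2, \tag{15}$$
where $C_1$ is independent of $\kappa$ and $\varepsilon$. Take $\kappa=2|\gamma|/C_1$, add $\kappa$ times (15) to (14), and choose $\varepsilon$ small. ∎

The function $F$ alone does not control the largest neuron well enough. For this we use a barrier:
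$$\Psi=\sum_k\max\{\Psi_k-1,0\},\qquad\Psi_k=\Big(\frac{2\mu_k}{\varepsilon h}\Big)^{1/h}.$$

**Proposition 4** (Neuron-wise control). *In the region (12), $\mathbb E\Psi^+\le\Psi+C(\varepsilon h)^{-3}\Delta^2$.*

*Proof.* By (11), $\mu_k^+=(1+O(h^2))\mu_k$, so $\Psi_k^+=(1+O(h))\Psi_k$. A neuron with $\mu_k<\varepsilon h/4$ contributes nothing to $\Psi$ or $\Psi^+$. Call the other neurons large.

Since $\Phi(e)<0$ and $\ker L=\mathbb Re$, homogeneity gives $\Phi(\theta)\le-c|\theta|^4+C|\theta|^2\,\theta^\top L\theta$. A large neuron therefore satisfies
$$\mathbb E\mu_k^+-\mu_k\le-2h^2\theta_k^\top L\theta_k+8h\Phi(\theta_k)+C\varepsilon^2h^2\mu_k\le-c\varepsilon h^2\mu_k .$$
Thus $\mathbb E\Psi_k^+\le(1-c\varepsilon h+Ch^2)\Psi_k\le\Psi_k$. If $\Psi_k\ge2$, then $\Psi_k^+\ge1$, and the contribution of the neuron does not increase in mean. If $\Psi_k<2$, its contribution increases by at most $1$.

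It remains to count the large neurons. Each has $u_k^2\ge c\varepsilon h$ or $|v_k|^2\ge c\varepsilon h$. Since $U\le\varepsilon^3h$, in both cases $\psi_k^2+h^2|v_k|^2\ge c(\varepsilon h)^3$. Their number is therefore at most $C(\varepsilon h)^{-3}\Delta^2$. ∎

*Proof of Theorem 4 (Part 1).* Let $\mathcal F=F+h^5\Psi$. For small $h$, Propositions 3 and 4 give
$$\mathbb E\mathcal F^+\le\mathcal F-ch\Delta^2\qquad\text{in the region (12)}. \tag{16}$$
Apply Proposition 2 with failure probability $\delta/3$ and an accuracy $\varepsilon'\ll\delta\varepsilon^3$. At $T_{\rm b}$ we have $\Psi=0$, $U\le C\mu\le C\varepsilon'h$ and $\|V\|^2\le C\varepsilon'$. Thus $\mathcal F(T_{\rm b})\le C\varepsilon'h$.

Let $\tau$ be the first later epoch with $\mathcal F>\varepsilon^3h$. We check by induction that (12) holds before $\tau$. The bound on $F$ is immediate. If $\mu>\varepsilon h$, then $\mathcal F\ge h^5(2^{1/h}-1)>1$, which is excluded. Finally, $\|V\|^2\le C\varepsilon^3$ and $Q\le C\varepsilon^3h$, so Lemma 5 gives $\|\Gamma-\Gamma_*\|\le C\varepsilon^3\le\varepsilon^2$.

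So $\mathcal F$, stopped at $\tau$, is a nonnegative supermartingale. The maximal inequality gives
$$\mathbb P(\tau<\infty)\le C\varepsilon'/\varepsilon^3\le\delta/3 .$$
On $\{\tau=\infty\}$, the original neurons satisfy $Q\le Ch$ at all times and $|g|\le Ch$ after $T_{\rm d}$. Statement (i) follows from (3). ∎

*Proof of Theorem 4 (Part 2).* Summing (16) shows that $\sum_t\Delta_t^2<\infty$ almost surely on $\{\tau=\infty\}$. Hence $V\to0$, $u_k(u_k^2-U)\to0$ and $u^+-u\to0$.

Since $U\ge1/m$, the three values $0,\pm\sqrt U$ stay separated. So $u_k-j_k\sqrt U\to0$ for a fixed $j_k\in\{-1,0,1\}$. The correction is a common linear map, so (iii) holds for the original neurons.

Those neurons have the form $u_k(z_*+O(\varepsilon))$ plus a term tending to zero, and $Q\ge c/m$. For large $t$ we therefore have $\sum_k\Phi(\theta_k)\le-cQ$. This dominates the term $O(\mu Q)$ in (3), and $\tilde R\ge0$. Statement (ii) follows. ∎

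## 7 Departure from the Plateau

We now show that both the lower bound on $\eta$ and the sign condition in Theorem 4 are needed.

**Condition (E).** The gradient ascent flow of $P$ on the unit sphere, started at $\beta_*/|\beta_*|$, converges to a nondegenerate local maximum $\bar w$ with $P(\bar w)>0$.

**Theorem 5** (Escape below the critical learning rate). *Let $\alpha>\frac12$ and assume (E). There are $c_0,\eta_0,c_*>0$ with the following property. If $N=1$ and $\eta\le\eta_0$, or if $N\ge2$ and $\eta\le c_0\log m/m$, then with probability $1-o(1)$,*
$$R(t)\le R_{\rm lin}-c_*\quad\text{for some epoch }t\text{ with }ht\le Cm/\log m. \tag{17}$$

**Theorem 6** (Escape for the positive sign). *Let $\alpha>\frac12$, $N\ge2$ and $P(\beta_*)>0$. There is $c_*>0$ with the following property. For all $\vartheta,\delta\in(0,1)$ there is $\eta_0>0$ such that, for large $m$ and $m^{-\vartheta}\le\eta\le\eta_0$, (17) holds with probability at least $1-\delta$.*

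### 7.1 Growth of a dominant neuron

Both proofs end with the following deterministic lemma.

**Lemma 6.** *Given $c_1,\Lambda>0$, there are $\varepsilon_*,c_*>0$ such that the following holds for small $h$. Suppose that at some epoch $\|\Theta\|\le\Lambda$, $\mu_1=\bar\mu\in(0,\varepsilon_*]$, and*
$$\Phi(\theta_1)\ge c_1\bar\mu^2,\qquad\nu+|g|+\max_{k\ge2}\mu_k\le\varepsilon_*\bar\mu .$$
*Then $R\le R_{\rm lin}-c_*$ after a further time of at most $C/\bar\mu$.*

*Proof.* Choose $\varepsilon$ small and then $\varepsilon_*\ll\varepsilon^2$, and run until $\mu_1\ge\varepsilon$. Let $\chi(\theta)=\Phi(\theta)/|\theta|^4$. Assume inductively that $\chi(\theta_1)\ge c_1/2$, that $\mu_1$ has been increasing, and that no other neuron has doubled in norm.

By (5), $\nu+|g|+Q\le CW$, where $W=\mu_1^2+\varepsilon_*\bar\mu$. Lemma 1 then gives
$$\theta_1^+=\theta_1+h\nabla\Phi(\theta_1)+O(hW|\theta_1|),\qquad|\theta_k^+-\theta_k|\le ChW|\theta_k|\quad(k\ge2).$$
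Thus $c_1h\mu_1^2\le\mu_1^+-\mu_1\le Ch\mu_1^2$. It follows that the elapsed time is at most $C/\bar\mu$, and that $\sum hW\le C(\varepsilon+\varepsilon_*)$.

Euler's identity $\theta\cdot\nabla\Phi=4\Phi$ and the Cauchy–Schwarz inequality give $\nabla\chi\cdot\nabla\Phi\ge0$. So $\chi(\theta_1^+)\ge\chi(\theta_1)-ChW$, and the induction closes. At the final epoch, (3) gives $R\le R_{\rm lin}-c_1\varepsilon^2/2+C(\varepsilon^3+\varepsilon_*)$. ∎

### 7.2 Weak noise

*Proof of Theorem 5.* We start from (6), on the event of Lemma 7(ii).

*Step 1: the reference orbit.* Let $\phi=(a,w)$ solve $\dot\phi=\nabla\Phi(\phi)$ with $\phi(0)=z_{\rm d}$, in a time variable $\tau$. The quantity $3a^2-|w|^2>0$ is conserved, so $a\ge c$. In the time $ds=a|w|\,d\tau$, the direction $w/|w|$ follows the spherical ascent flow of $P$, and $\frac d{ds}\log|w|=3P(w/|w|)$.

If $s$ stayed bounded, then $|w|$ would be bounded above and below. The solution would be global and $s$ would be unbounded, a contradiction. By (E), the solution therefore blows up at a finite time $\tau_*$, and $\phi/|\phi|\to\bar e=\frac12(1,\sqrt3\,\bar w)$.

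The point $\bar e$ is a nondegenerate local maximum of $\Phi$ on the unit sphere. With $\bar\chi=\Phi(\bar e)>0$, we have
$$\nabla\Phi(\bar e)=4\bar\chi\bar e,\qquad\nabla^2\Phi(\bar e)\bar e=12\bar\chi\bar e,\qquad\nabla^2\Phi(\bar e)\prec4\bar\chi I\ \text{ on }\bar e^\perp. \tag{18}$$
The solution starting at $sz_{\rm d}$ is $s\phi(s^2\tau)$. Its derivative at $s=1$ is $\phi+2\tau\dot\phi$, whose direction also tends to $\bar e$. Fix a small $\varepsilon$, and choose $\tau_1<\tau_*$ at which $\phi$ and $\phi+2\tau\dot\phi$ make angles less than $\varepsilon/2$ with $\bar e$.

*Step 2: comparison with the algorithm.* Put
$$\phi_k=\sqrt m\,\theta_k/\xi_1,\qquad s_k=\xi_k/\xi_1,\qquad\bar h=h\xi_1^2/m,\qquad\tau=\bar h(t-T_{\rm d}).$$
Fix a small $\varepsilon'<0.1$ and call neuron $k$ leading if $s_k\ge1-\varepsilon'$. Run until $\mu\ge m^{-3/4}$ or $\tau\ge\tau_2:=\tau_*/(1-\varepsilon')$.

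Assume inductively that the non-leading neurons have grown by at most a factor $C(\varepsilon')$. There are at most $m^{1/4}$ leading neurons, so $\|\Theta\|\le C$ and $Q\le C/m$. By (5), $|g|\le C(\nu+1/m)$. Hence
$$\phi_k^+=\phi_k+\bar h\big(\nabla\Phi(\phi_k)+G(\phi_k)\big),$$
where $G$ is common to all neurons, $G(0)=0$, and $\|\nabla G(\phi)\|\le Cc_0+o(1)(1+|\phi|^2)$.

We choose $c_0$ and $\eta_0$ last, so this perturbation and $|z-z_{\rm d}|$ are as small as we wish. The reference solutions of the non-leading neurons are bounded on $[0,\tau_2]$. By Gronwall's inequality these neurons stay bounded and grow by a bounded factor, which closes the induction.

*Step 3: separation of the leading neurons.* Let $k\ge2$ be leading. Since $\xi_1-\xi_k\ge1/\log m$, (6) gives $(\phi_1-\phi_k)/(1-s_k)=z+o(1)$ initially. On $[0,\tau_1]$ this quotient solves a small perturbation of the linearized equation along $\phi$. For small $\varepsilon'$, at time $\tau_1$ the vectors $\phi_1$, $\phi_k$ and $\phi_1-\phi_k$ therefore all lie within angle $\varepsilon$ of $\bar e$.

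By (18), the leading neurons remain in this cone afterwards. Let $p_k=\phi_k\cdot\bar e$. In each epoch the difference $\phi_1-\phi_k$ is multiplied by
$$I+\tfrac{\bar h}3(p_1^2+p_1p_k+p_k^2)\big(\nabla^2\Phi(\bar e)+O(\varepsilon)\big).$$
Since $\bar e$ is the simple top eigenvector, the difference stays within angle $C\varepsilon$ of $\bar e$. Therefore
$$\frac{p_k^+}{p_k}=1+\bar h(4\bar\chi+O(\varepsilon))p_k^2,\qquad\frac{p_1^+-p_k^+}{p_1-p_k}=1+\bar h(4\bar\chi+O(\varepsilon))(p_1^2+p_1p_k+p_k^2),$$
and the first identity also holds for $k=1$. It follows that $p_k<p_1$ and that $p_1^{-1/2}(p_1/p_k-1)$ is nondecreasing. At $\tau_1$ this quantity is at least $c/\log^2m$.

The first neuron follows $\phi$ up to any prescribed time before $\tau_*$, and afterwards $p_1^{-2}$ decreases at rate at least $4\bar\chi$. So the process stops with $\mu\ge m^{-3/4}$ before $\tau_2$, that is, within time $Cm/\log m$. At that epoch $p_1\ge m^{1/9}$, so $p_1/p_k\to\infty$ uniformly over the leading neurons $k\ge2$. The other neurons have $\mu_k\le C\lambda$. Lemma 6 applies with $c_1=\bar\chi/2$. ∎

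### 7.3 Strong noise and a positive sign

*Proof of Theorem 6.* We choose small constants in the order $\varepsilon_1\gg\varepsilon\gg\eta_0$, and apply Proposition 2 with accuracy $\varepsilon$.

Between $T_{\rm d}$ and $T_{\rm b}$ there are $O(h^{-2})$ epochs, with linear parts $I+O(h^2)$ and relative nonlinear increments $O(h\lambda)$. So (6) persists. We restart the epoch count at $T_{\rm b}$ and have
$$\theta_k(0)=m^{-1/2}\big(\xi_kz_0+O(m^{-20\iota})\big),\qquad z_0=z_*+O(\varepsilon),$$
for a fixed $\iota\in(0,(1-\vartheta)/40]$ independent of $\eta$.

Let $z_t$ be the image of $z_0$ under the linear parts of (11). We stop all processes if
$$|z_t-z_*|+\|\Gamma-\Gamma_*\|\le C_1\varepsilon,\qquad Q\le\varepsilon h \tag{19}$$
fails, where $C_1$ is large. Step 3 shows that this does not happen during the period we need.

*Step 1: coordinates.* Write a neuron as $\theta=pz_t+v$ with $v\perp e$. When $\zeta=v/p$ is small, put $\varrho=|\zeta|+p^2/h$. Decomposing (11) along $z_{t+1}$ and $e^\perp$ gives
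$$p^+=p+h^2\ell_t\cdot v+hp^3(\gamma_t+O(\varrho)),\qquad v^+=\mathcal A_tv+hp^3(\ell'_t+O(\varrho)). \tag{20}$$
For arbitrary $\zeta$, the last term in each equation is replaced by $O(h|\theta|^3)$. The coefficients are bounded and common to all neurons, and
$$\gamma_t=\gamma+O(\varepsilon),\qquad\mathbb E\ell_t=O(\varepsilon),\qquad\mathcal A_t=I+O(h^2),\qquad\mathbb E\mathcal A_t=I-h^2L+O(\varepsilon h^2).$$

Consequently $\mathbb E|\mathcal A_tv|^j\le(1-cjh^2)|v|^j$ for $2\le j\le1/h$. Apply Markov's inequality with $j=1/h$ to a basis of $e^\perp$ and take a union bound. With probability $1-o(1)$, for all $s\le t\le m^2$,
$$\|\mathcal A_{t-1}\cdots\mathcal A_s\|\le\sqrt d\,m^{5h}\exp(-ch^2(t-s))\le m^{\iota/4}\exp(-ch^2(t-s)). \tag{21}$$

In the variables $Y=p^{-2}$ and $Z=hY\zeta$, equation (20) becomes
$$Y^+=Y-2h(\gamma_t+\ell_t\cdot Z)+O\big(h\varrho(1+|Z|)\big),\qquad Z^+=(1+O(h^2\varrho))\mathcal A_tZ+h^2(\ell_t'+O(\varrho)). \tag{22}$$
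The factor in front of $\mathcal A_t$ is a scalar.

*Step 2: a common clock.* Define
$$\bar Z_0=0,\qquad\bar Z_{t+1}=\mathcal A_t\bar Z_t+h^2\ell'_t,\qquad\mathcal C_t=2h\sum_{s<t}(\gamma_s+\ell_s\cdot\bar Z_s).$$
The second moments of $\bar Z_t$ are bounded uniformly in $t$. By (21), also $|\bar Z_t|\le Cm^{\iota/4}$. From now on we consider only $ht\le m$.

Suppose $\xi_k\ge m^{-\iota}$. Initially $|\zeta|\le Cm^{-19\iota}$ and $|Z|\le Chm^{1-17\iota}$. As long as $Y_k\ge m^{1-\iota}/2$, Duhamel's formula, (21) and induction give $\varrho\le m^{-18\iota}$ and
$$|Z_k-\bar Z_t|\le Cm^{\iota/4}\big(m^{-18\iota}+hm^{1-17\iota}\exp(-ch^2t)\big).$$
Summing the first equation of (22), we obtain
$$Y_k(t)=m/\xi_k^2-\mathcal C_t+O(m^{1-16\iota}). \tag{23}$$

Suppose instead that $\xi_k<m^{-\iota}$. While $|\theta_k|\le Cm^{-1/2-\iota}$, (20) and (21) bound both $|v|$ and the total change of $p$ by $Cm^{\iota/4}m^{-1/2-3\iota}$. So this bound on $|\theta_k|$ persists.

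Let $t_*=\lceil m/(\gamma h\log m)\rceil$. Split $\ell_s$ into its conditional mean and a martingale difference. This shows that the expectation of $\max_{t\le t_*}|\mathcal C_t-2\gamma ht|$ is at most $C\varepsilon ht_*+Ch\sqrt{t_*}$. With probability $1-C\varepsilon-o(1)$, the maximum is at most $m/(2\log m)$.

By (23), $Y_1$ then first falls below $m^{1-\iota}$ at an epoch $T'\le t_*$. The clock moves by at most $Chm^{\iota/4}$ per epoch, so $hT'\ge m^{1-\iota}$. The initial transient has decayed by then, and $|Z_1(T')|\le Cm^{\iota/4}$.

*Step 3: the other neurons.* For $ht\le hT'+2m^{1-\iota/2}$, we have $|\mathcal C_t|\le Cm/\log m$ and $\mathcal C_t\le m/\xi_1^2+O(m^{1-\iota/4})$. Lemma 7(ii) gives $m/\xi_2^2-m/\xi_1^2\ge2m/\log^3m$. By (23), $\mu_k\le C\log^3m/m$ for all $k\ge2$.

Also $mp_k^2=(1+o(1))\xi_k^2$ when $m^{-\iota}\le\xi_k\le(\log m)^{1/4}$. By Lemma 7(ii), the remaining neurons with $k\ge2$ have total squared norm $o(1)$. Hence
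$$\Gamma=z_tz_t^\top+\theta_1\theta_1^\top+o(1),\qquad Q=\mu_1^2+o(h).$$
Fix a large constant $C_2$. For small $h$, Lemma 5 now shows inductively that (19) holds during this period, as long as $\mu_1\le4C_2h$.

*Step 4: growth to size $\varepsilon_1h$.* We follow the first neuron after $T'$ and put $X=p^2/h$. Stop when $X\ge\varepsilon_1$ or $|\zeta|\ge\varepsilon_1^{2/3}$. Before stopping, (22) gives
$$\mathbb EY^+\le Y-2\gamma h+C\varepsilon_1^{2/3}h(1+|Z|),\qquad\mathbb E|Z^+|^2\le(1-ch^2)|Z|^2+Ch^2 .$$
For a small constant $\kappa'$, the nonnegative quantity $Y+\kappa'|Z|^2/h$ therefore decreases in mean by at least $\gamma h$ per epoch. It starts below $Cm^{1-\iota}$. So with probability $1-o(1)$ we stop within time $m^{1-\iota/2}$.

Equation (20) and Young's inequality also give
$$\mathbb E|\zeta^+|^4\le(1-ch^2)|\zeta|^4+Ch^2X^4,\qquad\mathbb E(X^+)^3\ge X^3+\gamma h^2X^4-C\varepsilon h^2X^3|\zeta| .$$
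For a large constant $C'$, the process $|\zeta|^4+C'(8\varepsilon_1^3-X^3)$ is thus a nonnegative supermartingale with initial value $O(\varepsilon_1^3)$. The probability of stopping with $|\zeta|\ge\varepsilon_1^{2/3}$ is $O(\varepsilon_1^{1/3})$.

*Step 5: overcoming the noise.* Put $\phi=\theta_1/\sqrt h$ and $\mathcal E(\phi)=\Phi(\phi)-\frac12\phi^\top L\phi$. At the end of Step 4, $|\phi|^2\asymp\varepsilon_1$ and $\phi^\top L\phi\le C\varepsilon_1^{7/3}$. Hence $\mathcal E\ge\frac12\Phi(e)|\phi|^4$.

Along $\dot\phi=\nabla\mathcal E$, we have $\phi\cdot\dot\phi\ge4\mathcal E>0$ and $\dot{\mathcal E}\ge(\phi\cdot\dot\phi)^2/|\phi|^2$. So $\mathcal E/|\phi|^4$ is nondecreasing, and $|\phi|^2$ reaches $2C_2$ in a time bounded in terms of $\varepsilon_1$.

On bounded sets, (11) reads
$$\phi^+=\phi+h^2\big(\nabla\mathcal E(\phi)+\Xi\phi+O(\varepsilon)\big).$$
Over the $O(h^{-2})$ epochs concerned, the martingale term has variance $O(h^2)$. By the inequalities of Doob and Gronwall, the iterates follow the flow within $O(\varepsilon+\sqrt h)$, with probability $1-O(h)$. The constants here depend on $\varepsilon_1$ and $C_2$.

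This takes time $O(1/h)\le m^{1-\iota/2}$, so Step 3 still applies. At the end, the original neurons satisfy
$$C_2h\le\mu_1\le4C_2h,\qquad\Phi(\theta_1)\ge\tfrac14\Phi(e)\mu_1^2,\qquad\nu+|g|+\max_{k\ge2}\mu_k\le Ch,$$
with $C$ independent of $C_2$. For $C_2$ large and $h$ small, Lemma 6 gives (17). By the choice of constants, the failure probabilities sum to less than $\delta$. ∎

### 7.4 Generic data

**Theorem 7** (Half of the data sets). *Let $d\ge2$, $n\ge3d$ and $N\in\{1,n\}$. Let the inputs be independent and uniform on the unit sphere, and let the labels be independent standard normal variables, independent of the inputs. Almost surely, Assumptions 2 and 3 and condition (E) hold, and $P(\beta_*)\ne0$. Each sign of $P(\beta_*)$ has probability $\frac12$.*

The proof is in Appendix B. Its main point is that $P$ is harmonic when the inputs are normalized.

**Remark 2.** Three points already show the transition. Take $\sigma=\tanh$, $x_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$ and $y_j=1+(\cos\varphi,\sin\varphi)\cdot x_j$. Then $P(\beta_*)=-\frac1{12}\cos3\varphi$. Whenever $0<\cos3\varphi<1$, Theorems 4 and 5 both apply.

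## 8 Summary

We studied whether a wide two-layer network leaves the secondary plateau under SGD with random reshuffling. Above a learning rate of order $\log m/m$, minibatch noise restores the balance between the layers faster than the nonlinearity can break it. At a fixed small learning rate, the sign of $P(\beta_*)$ then decides between escape and permanent condensation at the level of linear regression. For generic normalized data, weak noise leads to escape for both signs.

We have not determined the constant in the critical learning rate. For the positive sign, the range $c_0\log m/m<\eta\le m^{-1+o(1)}$ is not covered. The proof of permanence uses reshuffling of fixed batches, through Lemma 5, and we make no claim for sampling with replacement.

## Appendix A. Estimates on the Initialization

**Lemma 7.** *The following hold with probability $1-o(1)$.*

*(i) $m^{2\alpha-1}\Gamma(0)=I+o(1)$, $\ \mu(0)\le Cm^{-2\alpha}\log m$, and $Q(0)\le Cm^{1-4\alpha}$.*

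*(ii) If $\xi_1\ge\dots\ge\xi_m$ are the ordered absolute values of independent standard normal variables, then*
$$\xi_1^2=(2+o(1))\log m,\qquad\xi_1-\xi_2\ge\frac1{\log m},\qquad\sum_k\xi_k^2=(1+o(1))m,$$
$$\#\{k:\xi_k\ge0.9\,\xi_1\}\le m^{1/4},\qquad\#\{k:\xi_k^4>\log m\}\le m/\log^4m .$$

*Proof.* The statements about sums follow from the law of large numbers. The asymptotics of $\xi_1$ is classical, as is the convergence of $\sqrt{2\log m}\,(\xi_1-\xi_2)$ in law to a standard exponential variable [19]. The remaining bounds follow from the Gaussian tail bound $2\exp(-s^2/2)$ and Markov's inequality. ∎

## Appendix B. Proof of Theorem 7

Almost surely, any $d$ of the inputs are linearly independent. Given the inputs, $\beta_*$ is a nondegenerate centered Gaussian vector. It is independent of $r$, which is a standard Gaussian vector in $\mathcal R=\{r:\sum_ir_ix_i=0\}$. No coordinate vanishes identically on $\mathcal R$. This gives Assumptions 2 and 3.

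For orthonormal $w,v$ and $\ell\in\mathbb R^d$, consider the equation
$$(w\cdot x)^2(v\cdot x)=\ell\cdot x .$$
It does not hold identically on the circle through $w$ and $v$, so it defines a subset of the sphere of dimension at most $d-2$. The triples $(w,v,\ell)$ form a set of dimension $3d-3$. The samples whose inputs all satisfy one such equation therefore form a semialgebraic set of dimension at most $3d-3+n(d-2)<n(d-1)$. This set has measure zero.

Outside it, the linear map sending $r\in\mathcal R$ to the spherical gradient of $P$ at $w$ is onto the tangent space, for every $w$. Indeed, a unit tangent vector $v$ orthogonal to its image would make $\big((w\cdot x_i)^2(v\cdot x_i)\big)_i$ orthogonal to $\mathcal R$, hence of the form $(\ell\cdot x_i)_i$. By the parametric form of Sard's theorem, $P$ is a Morse function on the sphere for almost every $r$.

Since $|x_i|=1$, the Euclidean Laplacian of $P$ is $\sigma'''(0)\langle r\,w\cdot x\rangle=0$. Its spherical Laplacian is therefore $-3(d+1)P$. At a nondegenerate local maximum the spherical Laplacian is negative, so $P>0$ there.

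Every ascent orbit of a Morse function on the sphere converges to a critical point. The stable manifolds of the critical points that are not local maxima have measure zero. As $\beta_*$ has a density and is independent of $r$, condition (E) holds almost surely.

Finally, $P$ is a nonzero odd polynomial and the law of $\beta_*$ is symmetric. So $P(\beta_*)\neq0$ almost surely, and its two signs are equally likely. ∎
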